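# A Short Proof of Wahba's Theorem on Estimating the Error of an Orthogonal Series Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a square integrable density, estimated from $n\ge 2$ independent observations by a truncated orthogonal series with nonrandom weights. Wahba gave a statistic whose expectation equals the expected integrated squared error, up to a term $O(n^{-2\tilde m})$ when $f$ has Sobolev smoothness $\tilde m$ relative to the basis. We prove this without evaluating either expectation and without an auxiliary statistic. In the difference between the statistic and the error, the squared term from each observation cancels. Each random variable may then be replaced by its mean, and only the truncated tail of the series remains.

## 1. Introduction and statement of results.

Let $X_1,\ldots,X_n$, with $n\ge2$ even, be independent with common density $f\in L_2[0,1]$. Put $\phi_\nu(t)=e^{2\pi i\nu t}$ and

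$$f_\nu=\int_0^1 f(t)\phi_\nu^*(t)\,dt,\qquad \hat f_\nu=\frac1n\sum_{j=1}^n\phi_\nu^*(X_j),$$

where $z^*$ is the complex conjugate of $z$. We write $\sum_*$ for a sum over $0<|\nu|\le n/2$. For $\lambda\ge0$ and $m>1/2$, Wahba [11] studied the estimate

$$f_{n,m,\lambda}=1+\sum_* w_\nu\hat f_\nu\phi_\nu,\qquad w_\nu=\frac1{1+\lambda|2\pi\nu|^{2m}},$$

whose integrated squared error is

$$T_{n,m}(\lambda)=\int_0^1\big(f_{n,m,\lambda}(t)-f(t)\big)^2dt .$$

She proposed selecting $\lambda$ and $m$ by minimizing

$$\hat T_{n,m}(\lambda)=\sum_*\big(A_\nu|\hat f_\nu|^2+B_\nu\big),\tag{1.1}$$

where

$$A_\nu=\frac{n(1-w_\nu)^2-w_\nu^2}{n-1},\qquad B_\nu=\frac{w_\nu^2-(1-w_\nu)^2}{n-1}.\tag{1.2}$$

This is equation (4.1) of [11], term for term, with $w_\nu$ written for $\lambda_\nu/(\lambda_\nu+\lambda)$. The main result of that paper, [11, Theorem 4.1], says that (1.1) is nearly unbiased for $E\,T_{n,m}(\lambda)$ when $f$ lies in the periodic Sobolev space $W_2^{(\tilde m)}(\mathrm{per})$, that is, when

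$$\theta_{\tilde m}=\sum_{\nu=-\infty}^{\infty}|2\pi\nu|^{2\tilde m}|f_\nu|^2<\infty .$$

We know of two routes to results of this kind. The first splits the expected error into variance and squared bias, and matches these against moments of the sample coefficients. Wahba takes this route, and relates her criterion to the $C_L$ of Mallows [8]. Kronmal and Tarter [7] had earlier used such term-by-term calculations to decide which terms of a series to keep.

The second route is least squares cross-validation, due to Rudemo [9] and Bowman [2]. It expands the squared error and estimates the cross term by leaving out one observation at a time. Hall [4] treats orthogonal series in this way, and Tsybakov [10, Section 1.4] gives a textbook account of the method. Celisse [3] and Arlot and Lerasle [1] give exact bias formulas for projection estimates. Adapting Rudemo's argument to (1.1) gives the shortest proof by earlier methods that we know.

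The purpose of this note is to give a more direct proof of the following.

**Theorem 2.1** (Wahba). *For all fixed $\lambda\ge0$ and $m>1/2$,*

$$E\,T_{n,m}(\lambda)-E\,\hat T_{n,m}(\lambda)=\sum_{|\nu|>n/2}|f_\nu|^2 .$$

*If $f\in W_2^{(\tilde m)}(\mathrm{per})$ with $\tilde m>0$, the right side is at most $\theta_{\tilde m}(\pi n)^{-2\tilde m}$.*

For such $f$, therefore, $E\,\hat T_{n,m}(\lambda)=E\,T_{n,m}(\lambda)+O(n^{-2\tilde m})$ uniformly in $\lambda$ and $m$, which contains the statement in [11]. The exact value of the bias can also be read from Wahba's calculation, so only the argument is offered as new.

The argument uses one standard fact: the mean of a product of independent integrable variables is the product of their means. This fact also underlies the unbiased estimates of Halmos [5] and Hoeffding [6]. We apply it directly to $\hat T-T$, after which just two linear relations between $A_\nu$ and $B_\nu$ need checking.

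Section 2 gives the proof and Section 3 compares it with the two routes above. Section 4 shows that the same proof covers general orthonormal systems, including [11, Theorem 6.2]. We neither use nor discuss the secondary results of [11] on priors and convergence rates.

## 2. The bias of the error estimate.

**Theorem 2.1.** *In the setting of Section 1, for all fixed $\lambda\ge0$ and $m>1/2$,*

$$E\,T_{n,m}(\lambda)-E\,\hat T_{n,m}(\lambda)=\sum_{|\nu|>n/2}|f_\nu|^2 .\tag{2.1}$$

*If $f\in W_2^{(\tilde m)}(\mathrm{per})$ with $\tilde m>0$, the right side is at most $\theta_{\tilde m}(\pi n)^{-2\tilde m}$.*

**Proof:** Fix $\nu$ and drop it from $w_\nu,A_\nu,B_\nu$. From (1.2),

$$A+nB=w^2,\qquad A+B=(1-w)^2.\tag{2.2}$$

The variables $Z_j=\phi_\nu^*(X_j)$ are independent with mean $f_\nu$. Consider

$$D_\nu=\Big|\frac wn\sum_{j}Z_j-f_\nu\Big|^2-A\,\Big|\frac1n\sum_{j}Z_j\Big|^2-\frac Bn\sum_{j}|Z_j|^2\tag{2.3}$$

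as a polynomial in the $Z_j$ and $Z_j^*$. The coefficient of $|Z_j|^2$ is $(w^2-A-nB)/n^2=0$. Hence only the monomials $1$, $Z_j$, $Z_j^*$ and $Z_jZ_k^*$ with $j\ne k$ occur. By independence, $E\,D_\nu$ is therefore obtained by putting $f_\nu$ in place of every $Z_j$ in (2.3):

$$E\,D_\nu=\big((1-w)^2-A-B\big)|f_\nu|^2=0.\tag{2.4}$$

Since $f_0=1$ and $|Z_j|=1$, Parseval's identity gives

$$T_{n,m}(\lambda)-\hat T_{n,m}(\lambda)=\sum_*D_\nu+\sum_{|\nu|>n/2}|f_\nu|^2 .$$

Both variables on the left are bounded, so taking expectations gives (2.1). The bound follows because $|2\pi\nu|>\pi n$ in the last sum. ∎

## 3. Remarks.

The proof in [11] evaluates $E|\hat f_\nu-f_\nu|^2$ and uses the bias–variance decomposition to obtain a formula for $E\,T_{n,m}(\lambda)$, equation (3.2) there. It then evaluates $E|\hat f_\nu|^2$ by counting diagonal and off-diagonal terms, substitutes the result into (1.1), and compares the two formulas. Section 2 retains Wahba's use of Parseval's identity and her bound on the tail. It needs no second moment, no bias–variance decomposition, and no formula for either expectation.

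The cross-validation argument, adapted to (1.1), introduces the statistic

$$U_\nu=\frac1{n(n-1)}\sum_{j\ne k}Z_jZ_k^*$$

and replaces (2.2)–(2.4) by four steps:

i) Show that $n|\hat f_\nu|^2=1+(n-1)U_\nu$.

ii) Use (i) and (1.2), matching two coefficients, to rewrite $A|\hat f_\nu|^2+B$ as $w^2|\hat f_\nu|^2+(1-2w)U_\nu$.

iii) Expand $|w\hat f_\nu-f_\nu|^2$ as $w^2|\hat f_\nu|^2-2w\,\mathrm{Re}(\hat f_\nu f_\nu^*)+|f_\nu|^2$.

iv) Subtract, and insert $E\,U_\nu=|f_\nu|^2$ and $E\,\hat f_\nu=f_\nu$.

This is the closest relative of our proof, and it rests on the same product rule. The two checks in (2.2) are about as much algebra as step (ii) alone. We need neither $U_\nu$ nor the identity (i), and we never find the coefficients of $Z_j$ or $Z_jZ_k^*$ for $j\ne k$, because the substitution is made in (2.3) as it stands. The earlier proofs are already short, so the saving is modest in absolute terms.

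The proof also explains where (1.2) comes from. The first equation in (2.2) makes the squares cancel. The second makes the estimate of the $\nu$th error term exact for noiseless data, in which every $Z_j$ equals $f_\nu$. For $n\ge2$ these two equations have the unique solution (1.2).

As in [11], the theorem concerns nonrandom $\lambda$ and $m$. It makes no assertion about the error at the values that minimize (1.1).

## 4. General orthonormal systems.

Let $(S,\mu)$ be a measure space, and let $\{\phi_\nu\}_{\nu\ge1}$ be a complete orthonormal sequence, real or complex, in $L_2(\mu)$. Let $X_1,\ldots,X_n$, $n\ge2$, be pairwise independent with common density $f\in L_2(\mu)$. Put

$$f_\nu=\int_S f\phi_\nu^*\,d\mu,\qquad \hat f_\nu=\frac1n\sum_{j=1}^n\phi_\nu^*(X_j),\qquad \hat g_\nu=\frac1n\sum_{j=1}^n|\phi_\nu(X_j)|^2 .$$

Given nonrandom real weights $w_1,\ldots,w_n$, define $A_\nu$ and $B_\nu$ by (1.2), and let

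$$T=\int_S\Big|\sum_{\nu=1}^n w_\nu\hat f_\nu\phi_\nu-f\Big|^2d\mu,\qquad \hat T=\sum_{\nu=1}^n\big(A_\nu|\hat f_\nu|^2+B_\nu\hat g_\nu\big).$$

**Theorem 4.1.** *Under these assumptions $T-\hat T$ is integrable, and*

$$E(T-\hat T)=\sum_{\nu>n}|f_\nu|^2 .$$

*If $\theta=\sum_\nu\nu^{2\tilde m}|f_\nu|^2<\infty$ for some $\tilde m>0$, the right side is at most $\theta n^{-2\tilde m}$. If each $\phi_\nu$ is bounded, then $E\,T$ and $E\,\hat T$ are separately finite.*

**Proof:** Define $D_\nu$ by (2.3) with $Z_j=\phi_\nu^*(X_j)$. By Parseval's identity,

$$T-\hat T=\sum_{\nu=1}^nD_\nu+\sum_{\nu>n}|f_\nu|^2 .$$

By the Cauchy–Schwarz inequality, $E|Z_j|\le\|f\|_2<\infty$. By pairwise independence, $Z_jZ_k^*$ is then integrable with mean $|f_\nu|^2$ for $j\ne k$. The squares cancel from (2.3) as before, so $D_\nu$ is integrable and (2.4) holds. This proves the identity. The bound follows from $1\le(\nu/n)^{2\tilde m}$ for $\nu>n$. Finally, if $\phi_1,\ldots,\phi_n$ are bounded, so are $T$ and $\hat T$. ∎

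Section 6 of [11] assumes $\sum_\nu\phi_\nu^2(t)\nu^{-2m_0}\le M_0$ for all $t$, which makes each $\phi_\nu$ bounded. The choice $w_\nu=(1+\lambda\nu^{2m})^{-1}$ therefore gives [11, Theorem 6.2].
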